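# The Energy Cost of Age: Stabilization Thresholds and Lifetime Exponents for a Wirelessly Powered Actuator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Age of Actuation describes a receiver that needs both fresh data and wirelessly transferred energy in order to act. We determine when such a receiver can achieve a concrete goal, and for how long. The goal is to stabilize a controllable linear plant with Gaussian noise and all eigenvalues outside the unit circle. An action $u$ draws energy $|u|^2$ from the battery. The link is memoryless and lossy, harvests are bounded, and the scheduler does not see undelivered states.

We give an explicit energy margin, both with and without feedback. If it is negative, the state diverges almost surely under every policy, even with an infinite battery. If it is positive, an infinite battery with enough initial charge stabilizes the plant with probability arbitrarily close to one. For a nonzero margin, the best mean lifetime with a battery of size $m$ is $m^{\kappa+o(1)}$, and we determine $\kappa$.

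We also treat single-input plants disturbed at the input, over a Gaussian power-splitting channel with output feedback in which only the decoding branch provides information. There we find in closed form the minimum transmit power over all causal codes.

## I. Introduction

Goal-oriented communication judges an update by what the receiver can do with it. Nikkhah, Ephremides, and Pappas [1] observed that acting requires energy as well as data, and that the two may compete for one wireless channel. They introduced the *Age of Actuation* (AoA) and optimized it over random access policies. Later work considers violation probabilities [2] and state-dependent scheduling [3]. In these studies every action costs one energy packet, and the goal itself is not modeled. The conclusion of [1] points to control systems and to dynamic optimization.

In control with energy harvesting or wireless power, the harvested energy usually supplies sensing and communication [4], [5]. For a grid-powered actuator, the mean-square stability threshold of an erasure link is known [6]. Sahai and Mitter [7] related the error exponent of a channel to power-law tails of the state, and Champati et al. [8] expressed estimation error as a function of age. Bounded controls cannot keep an exponentially unstable plant with Gaussian noise mean-square bounded [9]. A battery lies between bounded and unlimited control, since it lets the actuator save for rare large actions.

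In this work we keep the link of [1], attach an unstable plant, and charge each action its control energy. A late update then requires a larger action, while transferring more energy makes updates later. We ask when this loop can sustain itself. To our knowledge, neither its threshold nor its lifetime has been characterized before.

Under the assumptions of Section II, our contributions are the following.

- We show that the sign of an energy margin, when nonzero, decides whether perpetual operation is possible (Theorem 1). The converse holds almost surely and covers all nonlinear, battery-aware controllers.
- For a nonzero margin, we find the exact exponent of the optimal lifetime in the battery size, with and without feedback (Theorem 2). The converse without feedback covers aperiodic, randomized, and battery-size-dependent schedules.
- For the separate Gaussian model of Section IV-B, we show that the minimum transmit power is $(|\det F|^2-1)(\sigma_z+\sigma_w/\sqrt\eta)^2$ (Theorem 3). Here $F$ is the plant matrix, $\sigma_z^2$ and $\sigma_w^2$ are the channel and plant noise variances, and $\eta$ is the harvesting efficiency.

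## II. System Model

The plant evolves as
$$x_t=Fx_{t-1}+Gu_{t-1}+w_t,\qquad t\ge1,\tag{1}$$
with $x_0=0$ and $u_0=0$. The pair $(F,G)$ is controllable, all eigenvalues of $F$ have modulus greater than one, and $\lambda$ is the spectral radius of $F$. The noises $w_t$ are i.i.d. $\mathcal N(0,W)$ with $W$ positive definite.

### A. Physical Layer Model

In slot $t$ the transmitters use a *mode* $i_t$ from a finite set. The outcome is a delivery indicator $D_t\in\{0,1\}$ and a harvest $E_t\in[0,h]$. Given the mode, the outcome is independent of the past and of the plant noise. Its two components may be correlated. In mode $i$ their means are $d_i$ and $e_i$. We write $*$ for a mode with the largest $d_i$ and assume $0<d_*<1$.

With energy packets of size $h$, the system of [1] has the four modes
$$(d_i,e_i)=(0,0),\quad(P_{d1},0),\quad(0,hP_{e2}),\quad(P_{d12},hP_{e12}).$$
They correspond to silence, data only, power only, and both transmitters active.

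If $D_t=1$, the receiver learns $x_t$. In every slot it chooses $u_t$ subject to
$$|u_t|^2\le B_{t-1}+E_t,\qquad B_t=\min\{m,\;B_{t-1}+E_t-|u_t|^2\}.\tag{2}$$
A finite-sized battery starts full. An infinite-sized battery has $m=\infty$ and a finite initial charge $B_0$.

The *age* $\Delta_t$ is the time since the last delivery, with $\Delta_0=0$. Under our achieving policies each delivery starts a new corrective action. While the battery lasts, $\Delta_t+1$ therefore plays the role of the AoA.

### B. Policies and Goals

The receiver's history consists of a shared independent random seed, the outcomes, and the delivered states. The action $u_t$ is any function of this history that satisfies (2). We consider two classes of policies.

- *With feedback*, $i_t$ is any function of the receiver's history up to slot $t-1$.
- *Without feedback*, the modes depend only on the seed. This includes the random access of [1].

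The plant is *held* if $\limsup_N N^{-1}\sum_{t\le N}|x_t|^2<\infty$. It *diverges* if $\liminf_t t^{-1}\ln|x_t|>0$.

For finite $m$, the *lifetime* is $\tau=\inf\{t\ge1:|x_t|>m\}$. We write $T(m)$ for the supremum of $\mathbb E\tau$ over the class considered. The proofs are unchanged if the radius $m$ is replaced by $m^\alpha$ for any fixed $\alpha\ge1/2$.

## III. Analytical Results

The letters $c,C$ denote positive constants that may change between lines. They never depend on $m$ or on the horizon $N$. In the converse arguments they do not depend on the policy.

### A. The Energy Cost of Age

We recall the classical minimum-energy controller. Put
$$\Gamma=\sum_{k\ge1}F^{-k}GG^\top(F^{-k})^\top,\qquad \Pi=\Gamma^{-1},\qquad V(x)=x^\top\Pi x,\qquad K=G^\top F^{-\top}\Pi.$$
Since $F\Gamma F^\top=\Gamma+GG^\top$, the matrix $F_c=F-GK$ equals $\Gamma F^{-\top}\Gamma^{-1}$ and is stable. Also $G^\top\Pi F_c=K$ and $K^\top K+F_c^\top\Pi F_c=\Pi$. Completing the square gives
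$$|u|^2+V(Fx+Gu)=V(x)+(u+Kx)^\top(I+G^\top\Pi G)(u+Kx).\tag{3}$$

Thus $V(x)=\sum_{k\ge0}|KF_c^kx|^2$ is the least energy that steers $x$ to zero. Canceling one noise sample after a delay of $k$ slots costs on average
$$f(k)=\mathbb E\,V(F^kw_1).\tag{4}$$
For a scalar plant, $f(k)=(\lambda^2-1)\lambda^{2k}W/G^2$.

By (3) with $u=0$, $f$ is nondecreasing. Write $g_0=f(0)$ and $g_k=f(k)-f(k-1)\ge0$ for $k\ge1$. Since $f(k)$ is within constant factors of $\|F^k\|^2$ and $\sum_k\|F^{-k}\|<\infty$,
$$c\lambda^{2k}\le f(k)\le\lambda^{2k+o(k)},\qquad f(j+k)\le Cf(j)f(k),\qquad \sum_{j\le k}f(j)\le Cf(k).\tag{5}$$
In particular, for $z\ge0$, each of $\sum f(k)z^k$ and $\sum g_kz^k$ converges exactly when $z\lambda^2<1$.

If $z_t=Fz_{t-1}+v_t$, solving backward and applying Young's convolution inequality gives
$$\sum_{t=1}^N|z_t|^2\le C\Big(|z_N|^2+\sum_{t=2}^N|v_t|^2\Big).\tag{6}$$

The *margin with feedback* is the best expected net energy between two deliveries:
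$$J=\sup_{j_0,j_1,\dots}\ \sum_{k\ge0}\big(e_{j_k}-f(k)\big)\prod_{l<k}(1-d_{j_l}).\tag{7}$$
Here $j_k$ is the mode used when the current age is $k$.

For a finite word of modes $\omega=\omega_1\cdots\omega_n$, extended periodically, the net energy per slot is
$$S(\omega)=\frac1n\sum_{t=1}^n\Big[e_{\omega_t}-\sum_{k\ge0}g_k\prod_{l=0}^{k-1}(1-d_{\omega_{t-l}})\Big].\tag{8}$$
The inner sum is $\mathbb Ef(\Delta_t)$ in the periodic regime. The *margin without feedback* is $S=\sup_\omega S(\omega)$. Both margins may equal $-\infty$. Finally, define
$$\kappa_i=\frac{-\ln(1-d_i)}{2\ln\lambda},\qquad \kappa(\omega)=\frac1n\sum_{t=1}^n\kappa_{\omega_t},\qquad \kappa_{\rm nf}=\sup\{\kappa(\omega):S(\omega)>0\}.\tag{9}$$

**Theorem 1 (infinite-sized battery).** *In the model of Section II, fix one of the two policy classes.*

*(a) If its margin is positive, then for every $\varepsilon>0$ some finite $B_0$ and some policy hold the plant with probability at least $1-\varepsilon$.*

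*(b) If its margin is negative, then for every finite $B_0$ and every policy the plant diverges almost surely.*

**Theorem 2 (finite-sized battery).** *In the same model,*
$$\lim_{m\to\infty}\frac{\ln T(m)}{\ln m}=
\begin{cases}
\kappa_* & \text{with feedback, if } J>0,\\
\kappa_{\rm nf} & \text{without feedback, if } S>0,\\
\min\{1,\kappa_*\} & \text{in either class, if its margin is negative.}
\end{cases}$$
*In the first two cases the exponent exceeds one.*

*Remark 1:* A grid-powered actuator keeps the state bounded in probability whenever $d_*>0$; see the moment bound in Section III-F. With harvested energy, $(1-d_*)\lambda^2\ge1$ gives $J=S=-\infty$. The mean-square condition of [6] thus becomes necessary for any positive chance of survival, however large $h$ is.

### B. The Energy That Every Controller Must Spend

For an integer $L\ge1$, let $\Delta^L_t=\min\{\Delta_t,L\}$ and define the *deficit*
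$$Z_N=\sum_{t=1}^N\big[f(\Delta^L_{t-1})-E_t\big].$$

**Lemma 1.** *Fix $L$ and $\delta>0$. Uniformly over policies and deterministic initial conditions $(x_0,u_0,B_0)$, with probability at least $1-Ce^{-cN}$,*
$$2V(x_N)\ge Z_N-\delta N-B_0 .$$

*Proof.* We reveal each noise sample to the receiver after at most $L$ slots. Formally, let $\mathcal G_t$ be generated by the seed, the outcomes up to $t$, and the $w_r$ with $r\le t-\Delta_t^L$. This filtration contains the receiver's history. The other noise samples have influenced neither modes nor actions, so given $\mathcal G_t$ they are still i.i.d. Put
$$\hat x_t=x_t-\sum_{k<\Delta^L_t}F^kw_{t-k},\qquad \bar x_t=F\hat x_{t-1}+Gu_{t-1},\qquad \nu_t=\hat x_t-\bar x_t=\sum_{k=\Delta^L_t}^{\Delta^L_{t-1}}F^kw_{t-k}.\tag{10}$$

Given $\mathcal G_{t-1}$ and $(D_t,E_t)$, the vector $\bar x_t$ is known and $\nu_t$ is centered Gaussian with bounded covariance. The conditional mean of $V(\nu_t)$ is $\varphi_t=\sum_{k=\Delta^L_t}^{\Delta^L_{t-1}}f(k)$. With $\Phi(n)=\sum_{k<n}f(k)$, telescoping gives
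$$\sum_{r=s+1}^t\varphi_r=\sum_{r=s+1}^tf(\Delta^L_{r-1})+\Phi(\Delta^L_s)-\Phi(\Delta^L_t).\tag{11}$$

Let $\xi_t=V(\hat x_t)-V(\bar x_t)=V(\nu_t)+2\bar x_t^\top\Pi\nu_t$. By (3), $|u_{t-1}|^2+V(\bar x_t)\ge V(\hat x_{t-1})$. Hence
$$Q:=\sum_{t=1}^{N-1}|u_t|^2+V(\hat x_N)\ge\sum_{t=1}^N\xi_t .$$

For $\theta>0$, the conditional mean of $e^{-\theta(\xi_t-\varphi_t)}$ is at most $e^{C\theta^2(1+|\bar x_t|^2)}$. To see this, separate the two terms of $\xi_t$ by Cauchy–Schwarz. Use $e^{-z}\le1-z+z^2/2$ for the quadratic term and the Gaussian moment generating function for the linear term. Markov's inequality for the resulting supermartingale shows that, except with probability $e^{-\theta^2N}$,
$$\sum\xi_t\ge\sum\varphi_t-C\theta\Big(N+\sum|\bar x_t|^2\Big).$$

A Chernoff bound gives $\sum|\nu_t|^2\le CN$ except with probability $e^{-N}$. Applying (6) to $\hat x_t$ then gives $\sum|\bar x_t|^2\le C(Q+N)$. Therefore
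$$(1+C\theta)Q\ge\sum\varphi_t-C\theta N.$$
The $\varphi_t$ are bounded, so a small fixed $\theta$ yields $Q\ge\sum\varphi_t-\delta N/2$.

Finally, $V(\hat x_N)\le2V(x_N)+2V(x_N-\hat x_N)$, and $2V(x_N-\hat x_N)+\Phi(L)\le\delta N/2$ except with probability $Ce^{-cN}$. By (2), $\sum_{t=1}^{N}|u_t|^2\le B_0+\sum_{t=1}^NE_t$. Together with (11), these bounds prove the lemma. ∎

### C. When the Deficit Grows

Let $S_L(\omega)\ge S(\omega)$ be (8) with the inner sum restricted to $k\le L$. A word can contain long stretches without data whose cost $S_L$ does not see. The next lemma repairs such words.

**Lemma 2.** *Let $\kappa_*>1$. For every word $\omega$ with $S_L(\omega)\ge-1$ there is a word $\omega'$ with*
$$\kappa(\omega')\ge\kappa(\omega),\qquad S(\omega')\ge S_L(\omega)-C/L,$$
*where $C$ is independent of $L$ and $\omega$.*

*Proof.* Let $n$ be the length of $\omega$ and $\bar e$ its mean harvest. Let $\Delta$ be the truncated age in the periodic regime at a uniformly chosen phase. Then $S_L(\omega)=\bar e-\mathbb Ef(\Delta)$, so $\mathbb Ef(\Delta)\le h+1$.

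Call the expected value of $f$ at the current untruncated age the *load*. Consider the $n$ pieces $\omega_{j+1}\cdots\omega_{j+L}$, $1\le j\le n$. Let $a_{j,t}$ be the load after $t$ slots of piece $j$, started at age zero. Let $r_{j,t}\le a_{j,t}$ be $f(t)$ times the probability that these $t$ slots are all erased. By (5),
$$\frac1n\sum_ja_{j,t}=\mathbb Ef(\min\{\Delta,t\})\le\mathbb Ef(\Delta),\qquad
\frac1n\sum_j\sum_{t=1}^Lr_{j,t}=\mathbb E\sum_{t=1}^{\Delta}f(t)\le C.\tag{12}$$

If piece $j$ starts with load $y$, then by (5) its load after $t$ slots is at most $a_{j,t}+Cy\,r_{j,t}$. Likewise, since $\kappa_*>1$, a run of $t$ slots of mode $*$ turns load $y$ into at most $C_1(1+y\beta^t)$, for some $\beta<1$ and $C_1\ge f(0)$.

Thus piece $j$, entered with load at most $2C_1$, ends with load $O(a_{j,L})$. A following run of $O(a_{j,L})$ slots of mode $*$ returns the load to at most $2C_1$. The loads during that run also sum to $O(a_{j,L})$.

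Let $\omega'$ consist of all $n$ pieces, each followed by its run, and repeat it from age zero. By induction, every piece starts with load at most $2C_1$. By (12), each period has

- length between $nL$ and $n(L+C)$,
- mean harvest at least $nL\bar e$, and
- total load at most $nL\,\mathbb Ef(\Delta)+Cn$.

The loads increase to their periodic values, so the bound on $S(\omega')$ follows. The pieces together have the letter frequencies of $\omega$, and mode $*$ has the largest $\kappa_i$. Hence $\kappa(\omega')\ge\kappa(\omega)$. ∎

**Lemma 3.** *In each of the following cases there are $L,c,C$ such that $\Pr(Z_N\ge cN)\ge1-Ce^{-cN}$:*

*(a) $J<0$, and the policy is arbitrary;*

*(b) $S<0$, and the policy has no feedback;*

*(c) $S>0$, a number $\kappa'>\kappa_{\rm nf}$ is fixed, and the first $N$ modes form a deterministic word $\omega$ with $\kappa(\omega)\ge\kappa'$.*

*Proof.* (a) Let $J_L$ be (7) with the sum restricted to $k<L$. The partial sums are continuous on the compact space of mode sequences, and they decrease in $L$ once $f(L)>h$. Hence $J_L\to J$. Choose $L$ and $\delta\in(0,1)$ with $f(L)>h+1$ and $J_L+L\delta<0$. Define $v(L)=0$ and
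$$v(k)=\max_i\{e_i-f(k)+\delta+(1-d_i)v(k+1)\},\qquad k<L.$$
Then $v(0)\le J_L+L\delta<0$. It follows that $\delta N-Z_N+v(\Delta_N^L)$ is a supermartingale with bounded increments under every policy. Azuma's inequality gives the claim.

(b), (c) Condition on the seed, so that the first $N$ modes form a fixed word $\omega$. Then $\mathbb EZ_N=-NS_L(\omega)+O(1)$. The outcomes are independent, and each changes $Z_N$ by at most $Lf(L)+h$. By McDiarmid's inequality, it suffices to find $L$ with $S_L(\omega)\le-c$ for all words concerned.

In case (b), if $\kappa_*\le1$, then $S_L(\omega)\le h-\sum_{k\le L}g_k(1-d_*)^k\to-\infty$. If $\kappa_*>1$, Lemma 2 gives $S_L(\omega)\le\max\{-1,S+C/L\}$.

In case (c), take $\omega^0$ with $s=S(\omega^0)>0$. Its existence forces $\kappa_*>1$. Choose $\delta>0$ with $(1-\delta)\kappa'>\kappa_{\rm nf}$, and choose $L$ with $C/L<\delta s/4$ in Lemma 2. Suppose that $\kappa(\omega)\ge\kappa'$ and $S_L(\omega)>-\delta s/4$.

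Concatenate many copies of $\omega$ with many copies of $\omega^0$, in length proportions tending to $1-\delta$ and $\delta$. Since $S_L$ involves only windows of length at most $L$, we obtain a word with $\kappa>\kappa_{\rm nf}$ and $S_L>\delta s/2$. Lemma 2 turns it into a word $\omega'$ with $\kappa(\omega')>\kappa_{\rm nf}$ and $S(\omega')>0$, contradicting (9). ∎

### D. The Evolution of the Battery

We call a scheduler *good, with exponent $\kappa$*, in either of two cases.

1. It repeats a word with $S(\omega)>0$. Then $\kappa=\kappa(\omega)$.
2. It uses $i_t=j_{\Delta_{t-1}}$, where the series in (7) is positive and $j_k=*$ for all large $k$. Then $\kappa=\kappa_*$.

In both cases convergence of the series forces $\kappa>1$, and
$$\Pr(\Delta_t\ge k)\le C\lambda^{-2\kappa k}.\tag{13}$$

A scheduler of the second type exists whenever $J>0$. Indeed, take a sequence with a positive series and put $\pi_k=\prod_{l<k}(1-d_{j_l})$. Then $\sum\pi_kf(k)<\infty$ and $\kappa_*>1$. By (5), replacing all $j_k$ with $k\ge n$ by $*$ gives a tail of size $O(\pi_nf(n))$. Both this tail and the original one tend to zero.

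The *linear controller* is $u_t=-K\hat x_t$, with $\hat x_t$ as in (10) for $L=\infty$. The receiver can compute it, since $\hat x_t=x_t$ after a delivery and $\hat x_t=\bar x_t$ otherwise.

**Lemma 4.** *Run a good scheduler and the linear controller, ignoring (2). Let $1<p<\kappa$. There are $c,\delta>0$ such that, for large $N$, with probability at least $1-N^{-c}$,*
$$\sum_{r=s+1}^t(|u_r|^2-E_r)\le N^{1/p}-\delta(t-s)\quad\text{and}\quad|x_t|^2\le N^{1/p}\qquad\text{for all }0\le s<t\le N.$$

*Proof.* Choose $1/\kappa<\gamma<1/p$. Put $n=\lceil\gamma\ln N/(2\ln\lambda)\rceil$ and $H=f(n)\ln^2N=N^{\gamma+o(1)}$. By (13), all ages up to time $N$ are below $n$, except with probability $CN^{1-\gamma\kappa}$.

*Channel fluctuations.* Let $\psi_r=(1+\delta)f(\Delta_{r-1})+\delta-E_r$. For small $\delta$, its sum has negative mean over a period in case 1, and over an inter-delivery cycle in case 2.

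In case 1, truncate the ages at $n$ and sum $\psi_r$ over consecutive blocks. Take the block length to be the least multiple of the period that is at least $n$. Apart from the first block, the even block sums are i.i.d., and so are the odd ones. In case 2, use the i.i.d. cycle sums, replaced by zero for cycles longer than $n$.

For large $N$, each of these i.i.d. sequences satisfies
$$|X|\le R:=Cnf(n),\qquad \mathbb EX\le-c_1\mathbb E|X|,$$
with a fixed $c_1\in(0,1]$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\mathbb Ee^{c_1X/R}\le1$. A given run of terms therefore has sum above $3(R/c_1)\ln N$ with probability at most $N^{-3}$. The first block and incomplete blocks or cycles contribute $O(R)$. A union bound gives, outside an event of polynomially small probability,
$$\sum_{r=s+1}^t\psi_r\le CH\qquad\text{for all }s<t\le N.\tag{14}$$

*Plant fluctuations.* Condition on channel outcomes for which all ages up to $N$ are below $n$. These outcomes are independent of the noise, because a good scheduler ignores the plant. We have $\hat x_t=F_c\hat x_{t-1}+\nu_t$, where the $\nu_t$ are independent centered Gaussians with covariances of norm at most $Cf(n)$. By $V(x)=\sum_k|KF_c^kx|^2$ and (11),
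$$\mathbb E\sum_{r=s+1}^t|u_r|^2\le\mathbb EV(\hat x_s)+\sum_{r=s+1}^t\varphi_r\le\sum_{r=s+1}^tf(\Delta_{r-1})+Cf(n).$$

Since $F_c$ is stable, $(\sum_{r=s+1}^t|u_r|^2)^{1/2}$ is a $C\sqrt{f(n)}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration and a union bound give, except with probability $C/N$,
$$\sum_{r=s+1}^t|u_r|^2\le(1+\delta)\sum_{r=s+1}^tf(\Delta_{r-1})+CH\qquad\text{for all }s<t\le N.$$
Each $x_t$ is conditionally Gaussian with $\mathbb E|x_t|^2\le Cf(n)$, so likewise $|x_t|^2\le CH$ for all $t\le N$. Combine these bounds with (14) and $H=o(N^{1/p})$. ∎

The actual policy follows the linear controller until (2) would first be violated, and applies $u_t=0$ from then on.

### E. Infinite-Sized Battery: Proof of Theorem 1

(a) Apply Lemma 4 and the Borel–Cantelli lemma along $N=2^j$. Almost surely, $\sum_{r\le t}(|u_r|^2-E_r)\to-\infty$ and $|x_t|^2=o(t)$. Choose $B_0$ so that the supremum of these sums exceeds $B_0$ with probability at most $\varepsilon$. Outside that event, (2) always holds. Then $\sum_{t\le N}|u_t|^2=O(N)$, and (6) gives $\sum_{t\le N}|x_t|^2=O(N)$ almost surely.

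(b) Lemmas 1 and 3 and Borel–Cantelli give $|x_N|^2\ge cN$ for all large $N$, almost surely. Thus $R_N=\sum_{t\le N}|x_t|^2$ grows at least quadratically. On the other hand, (2), (6), and the law of large numbers give $R_N\le C|x_N|^2+O(N)$. For large $N$ we obtain
$$R_N-R_{N-1}=|x_N|^2\ge R_N/(2C).$$
So $R_N$, and with it $|x_N|$, grows exponentially. ∎

### F. Finite-Sized Battery: Proof of Theorem 2

**Lower bounds.** Suppose the margin is positive, and apply Lemma 4 with $N=\lfloor m^p\rfloor$. The recursion (2) gives
$$m-B_t=\max_{0\le s\le t}\sum_{r=s+1}^t(|u_r|^2-E_r).$$
With probability tending to one, the linear controller is therefore feasible and $|x_t|^2\le m$ up to time $N$. Hence $T(m)\ge N/2$. Letting $p\uparrow\kappa$ and optimizing over good schedulers gives the lower bounds $\kappa_*$ and $\kappa_{\rm nf}$. Both exceed one.

For the third case, always use mode $*$ with the linear controller, and fix $0<p<\min\{1,\kappa_*\}$. Then $\sup_t\mathbb Ef(\Delta_t)^p<\infty$, so $\nu_t$ and $x_t-\hat x_t$ have bounded moments of order $2p$. Stability of $F_c$ gives the same for $\hat x_t$, $u_t$, and $x_t$ when (2) is ignored. By subadditivity of $z^p$,
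$$\mathbb E\Big[\sum_{t\le N}(|u_t|^2+|x_t|^2)\Big]^p\le CN.$$
By Markov's inequality, the initial charge alone gives $T(m)\ge cm^p$.

**Upper bounds.** We use three observations, for large $m$. Let $\mathcal F_s$ contain the seed and all noises and outcomes up to slot $s$.

*Restart.* Suppose $\Pr(\tau\le N)\ge\pi$ for all policies in the class and all initial conditions with $B_0\le m$. Conditioning on $\mathcal F_{jN}$ and restarting the age at zero gives $\Pr(\tau>jN)\le(1-\pi)^j$. Hence $T(m)\le N/\pi$.

*Escape.* There is $C_0$ such that, if $|x_s|\ge C_0\sqrt m$ at a time $s\ge1$, then $\tau\le s+C\ln m$ with conditional probability at least $1/2$. Indeed,
$$F^{-k}x_{s+k}=x_s+\sum_{l=1}^kF^{-l}(Gu_{s+l-1}+w_{s+l}).$$
Since $|u_t|^2\le m+h$, the sum has norm at most $C_0\sqrt m/2$ with probability at least $1/2$, provided $C_0$ is large. The claim follows because $\|F^{-k}\|$ decays exponentially.

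*Burst.* Let $n=\lceil\ln m/(2\ln\lambda)\rceil+C_2$, with $C_2$ a large fixed integer. Condition on $\mathcal F_s$ and on erasures in slots $s+1,\dots,s+n$. Then $x_{s+n}$ is $F^{n-1}w_{s+1}$ plus an independent vector. In some direction this Gaussian term has variance at least $c\lambda^{2C_2}m$. So $|x_{s+n}|\ge C_0\sqrt m$ with probability at least $1/2$. By Escape, $\tau\le s+C\ln m$ with conditional probability at least $1/4$.

Under any policy, the first $n$ slots are all erased with probability at least $(1-d_*)^n\ge cm^{-\kappa_*}$. Burst and Restart give
$$T(m)\le Cm^{\kappa_*}\ln m.$$
This settles the first case.

If the margin is negative, apply Lemmas 1 and 3 with $N=\lceil Cm\rceil$ and $C$ large. They give $|x_N|\ge C_0\sqrt m$ with probability tending to one. Escape and Restart give $T(m)=O(m)$, which together with the previous bound settles the third case.

It remains to treat $S>0$ without feedback. Fix $\kappa'>\kappa_{\rm nf}$ and $\delta>0$, and put $N=n\lceil m^{\kappa'+\delta}\rceil$. Given the seed, the first $N$ modes form a word $\omega$. There are two possibilities.

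- If $\kappa(\omega)\ge\kappa'$, the schedule supplies too little energy. Since $N/m\to\infty$, Lemmas 1 and 3(c) give $|x_N|\ge C_0\sqrt m$ with probability tending to one. Escape applies.
- If $\kappa(\omega)<\kappa'$, the schedule is exposed to bursts. Cut $\omega$ into blocks of length $n$. By Markov's inequality, at least a fraction $\delta/(\kappa'+\delta)$ of the blocks have average $\kappa_i$ at most $\kappa'+\delta$. Each such block is independently erased in full with probability at least $cm^{-\kappa'-\delta}$. With probability bounded away from zero, one of them is erased. Apply Burst to the first such block.

In both cases $\Pr(\tau\le N+C\ln m)\ge c$, whatever the initial condition. Restart gives $T(m)\le Cm^{\kappa'+\delta}\ln m$. Let $\kappa'\downarrow\kappa_{\rm nf}$ and $\delta\downarrow0$. ∎

## IV. Optimization

### A. Optimization of the Schedule

We specialize to the four modes of [1], with $P_{d12}<P_{d1}<1$.

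Random access with fixed probabilities $(q_1,q_2)$ is a one-mode system. Let $P_{\mathcal D}>0$ and $P_{\mathcal E}$ be its data and energy success probabilities. Its margin is
$$hP_{\mathcal E}-P_{\mathcal D}\sum_{k\ge0}(1-P_{\mathcal D})^kf(k).\tag{15}$$

For general schedules, suppose that $P_{e12}\ge P_{e2}$ or $P_{d12}=0$. Every mode is then dominated by mode $0$, with parameters $(P_{d1},0)$, or by mode $1$, with parameters $(P_{d12},e)$, where $e=h\max\{P_{e2},P_{e12}\}$.

Let $b_k(z)$ be the linear interpolation of $(1-P_{d1})^{k-j}(1-P_{d12})^j$ between the integers $j=0,\dots,k$. Define the concave function
$$s(\theta)=\theta e-\sum_{k\ge0}g_k\,b_k(k\theta),\qquad0\le\theta\le1.$$

**Corollary 1.** *Under these assumptions, $S=\sup_\theta s(\theta)$. If $S>0$, then*
$$\kappa_{\rm nf}=\kappa_0-\theta_0(\kappa_0-\kappa_1),\qquad\theta_0=\inf\{\theta:s(\theta)>0\}.$$

*Proof.* Replacing a mode by one that dominates it decreases neither $S(\omega)$ nor $\kappa(\omega)$. So consider a binary word with a fraction $\theta$ of ones. A window of length $k$ contains $k\theta$ ones on average, and $b_k$ is convex. Jensen's inequality gives $S(\omega)\le s(\theta)$.

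For rational $\theta$, equality holds for Hajek's regular word $\omega_t=\lfloor t\theta\rfloor-\lfloor(t-1)\theta\rfloor$ [10], whose windows contain $\lfloor k\theta\rfloor$ or $\lceil k\theta\rceil$ ones. Since $s$ is left-continuous by monotone convergence, rational values of $\theta$ suffice. ∎

The best exponent is therefore approached by spacing the power slots evenly and using as few as the energy balance permits.

*Remark 2:* If $S>0$, it stays positive when all harvests are scaled down slightly. Theorem 1 excludes $J<0$ for the scaled system, so $J>0$ for the original one. Moreover, every word with $S(\omega)>0$ activates the power transmitter in at least a fraction $f(0)/h$ of the slots. Since $P_{d12}<P_{d1}$, this gives $\kappa_{\rm nf}<\kappa_*$. Whenever $S>0$, feedback thus improves the lifetime by a positive power of $m$.

### B. Optimization of the Transmit Power

We now replace packets by arbitrary coding over a Gaussian channel with a power-splitting receiver [11]. Let $(F,G)$ be as before, with $G$ a single column, and let
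$$x_{t+1}=Fx_t+G(u_t+w_t),\qquad y_t=\sqrt{1-\rho_t^2}\,s_t+z_t,\qquad E_t=\eta\rho_t^2s_t^2 .$$
The scalar noises $w_t$ and $z_t$ are independent, white, and Gaussian, with variances $\sigma_w^2,\sigma_z^2>0$. The initial state $x_1$ is an independent nondegenerate Gaussian vector, and $\eta>0$.

The signal $s_t$ is any function of $x_1,\dots,x_t$ and the past outputs. The receiver chooses $\rho_t\in[0,1]$ from the past outputs and $u_t$ from $y_1,\dots,y_t$. Both sides may use a shared seed. The harvested amounts are not used as observations.

We call the plant *sustained* if it is held and $\sum_{r\le t}u_r^2\le B_0+\sum_{r\le t}E_r$ for all $t$.

**Theorem 3.** *In this model, let $M=|\det F|$ and*
$$P^*=(M^2-1)\Big(\sigma_z+\frac{\sigma_w}{\sqrt\eta}\Big)^2 .$$

*(a) For every scheme and every finite $B_0$, $\limsup_NN^{-1}\sum_{t\le N}s_t^2\ge P^*$ almost surely on the event that the plant is sustained.*

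*(b) For every $P>P^*$ and $\varepsilon>0$, a linear scheme with constant splitting, long-run power $P$, and finite $B_0$ sustains the plant with probability at least $1-\varepsilon$.*

As $\eta\to\infty$, actuation becomes free and we recover the threshold $(M^2-1)\sigma_z^2$ of [12]. Trade-offs between expected control cost and communication are studied in [13]–[15]. For scalar plants, the version of (17) below for expected powers follows from [13], [15]. The battery constraint requires a bound on individual sample paths, which we obtain by combining the usual volume argument with a change of measure.

*Proof.* Taking determinants in $F\Gamma F^\top=\Gamma+GG^\top$ gives $a:=G^\top\Pi G=M^2-1$. The same identity gives
$$KF^{-1}G=G^\top(\Gamma+GG^\top)^{-1}G=a/M^2.$$

(a) Work on the event that the plant is sustained and the upper limit is finite. Put $v_t=u_t+Kx_t$. The sums of $s_t^2$, $u_t^2$, and $v_t^2$ up to $N$ are then $O(N)$. By the martingale strong law, the sums of $u_tw_t$, $v_tw_t$, and $\sqrt{1-\rho_t^2}\,s_tz_t$ are $o(N)$ almost surely.

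Since the plant is held, $x_{N+1}$ is bounded along some random subsequence. Along a further subsequence, the averages of $(1-\rho_t^2)s_t^2$, $u_t^2$, and $v_t^2$ converge to limits $P_1$, $U$, and $Y$. Summing (3) with input $u_t+w_t$ gives
$$U=a\sigma_w^2+M^2Y.\tag{16}$$

Fix rationals $\alpha,\beta,\gamma>0$. Define a law $\mathbb Q$ with the same coding rules and the same law of $x_1$ and the seed. Under $\mathbb Q$, the outputs $y_t$ are fresh independent $\mathcal N(0,\alpha)$ variables, and $w_t=\gamma v_t+\zeta_t$ with fresh independent $\zeta_t\sim\mathcal N(0,\beta)$.

Under this law, $x_{N+1}$ equals $(F+\gamma GK)^Nx_1$ plus a vector independent of $x_1$. The density of $x_1$ is bounded, so
$$\mathbb Q(|x_{N+1}|\le N)\le CN^{\dim x}\mu^{-N},\qquad\mu=|\det(F+\gamma GK)|=M(1+\gamma a/M^2).$$
The likelihood ratio $\Lambda_N$ of the true law to $\mathbb Q$ over $N$ slots satisfies
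$$\frac2N\ln\Lambda_N=\ln\frac{\alpha\beta}{\sigma_z^2\sigma_w^2}+\frac1N\sum_{t\le N}\Big[\frac{y_t^2}{\alpha}-\frac{z_t^2}{\sigma_z^2}+\frac{(w_t-\gamma v_t)^2}{\beta}-\frac{w_t^2}{\sigma_w^2}\Big].$$

The event $\{|x_{N+1}|\le N,\ \Lambda_N\le\mu^Ne^{-\sqrt N}\}$ has true probability at most $CN^{\dim x}e^{-\sqrt N}$. Almost surely it occurs only finitely often, for all rational parameters simultaneously. Along our subsequence this yields
$$\ln\frac{\alpha\beta}{\sigma_z^2\sigma_w^2}+\frac{\sigma_z^2+P_1}{\alpha}+\frac{\sigma_w^2+\gamma^2Y}{\beta}-2\ge2\ln\mu .$$
By continuity, this holds for all positive real parameters. Minimizing over $\alpha$ and $\beta$ gives
$$(1+P_1/\sigma_z^2)(1+\gamma^2Y/\sigma_w^2)\ge M^2(1+\gamma a/M^2)^2 .$$

Letting $\gamma\to\infty$ shows that $Y>0$. Taking $\gamma=a\sigma_w^2/(M^2Y)$ and using (16), we obtain
$$(P_1-a\sigma_z^2)(U-a\sigma_w^2)\ge a^2\sigma_z^2\sigma_w^2,\tag{17}$$
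with both factors positive. By the energy constraint, the upper limit of the transmit power is at least $P_1+U/\eta$. By (17) and the inequality of arithmetic and geometric means, this is at least $P^*$.

(b) Set
$$\beta=\sigma_z\sigma_w\sqrt\eta,\qquad U=a(\beta+\sigma_w^2),\qquad P_1=\sigma_z^2U/\beta.$$
Then $P_1+U/\eta=P^*$. Let $\chi=\beta+U$, $k=\sqrt{P_1/(a\chi)}$, $\ell=k\chi G/(P_1+\sigma_z^2)$, and $1-\rho^2=P_1/P$. Starting from $\bar x_1=0$, use
$$s_t=\frac{kG^\top\Pi(x_t-\bar x_t)}{\sqrt{1-\rho^2}},\qquad\hat x_t=\bar x_t+\ell y_t,\qquad u_t=-K\hat x_t,\qquad\bar x_{t+1}=F_c\hat x_t .$$

Suppose $x_t-\bar x_t$ has covariance $\Sigma=\beta\Gamma+(\beta+\sigma_w^2)GG^\top$. Since $\Sigma\Pi G=\chi G$, the decoding branch receives signal power $P_1$, and $\ell$ is the Kalman gain. The update $\ell y_t$ has covariance $(\beta+\sigma_w^2)GG^\top$. It leaves error covariance $\beta\Gamma$, and the next prediction error again has covariance $\Sigma$.

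Thus the error matrix $F_e=F(I-k\ell G^\top\Pi)$ satisfies
$$\Sigma=F_e\Sigma F_e^\top+\sigma_z^2F\ell\ell^\top F^\top+\sigma_w^2GG^\top .$$
A left eigenvector of $F_e$ with eigenvalue of modulus at least one would annihilate both $F\ell$ and $G$. It would then be a left eigenvector of $F$ that annihilates $G$, contradicting controllability. So the closed loop is stable, and its time averages converge almost surely to their stationary values.

In stationarity the Kalman innovations $y_t$ are white, so the control power is $\mathbb EV(\ell y_t)=U$. The transmit power is $P$, and the harvested power is $\eta(P-P_1)>U$. The cumulative energy shortfall therefore has an almost surely finite supremum. A large $B_0$ covers it with probability at least $1-\varepsilon$. ∎

## V. Numerical Results

Consider the packet model with $F=\sqrt2$ and $G=W=1$, so that $f(k)=2^k$. Let $P_{d1}=15/16$, $P_{d12}=0$, $P_{e12}\le P_{e2}$, and $hP_{e2}=5$. Then $\kappa_*=4$.

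*Random access.* Here $hP_{\mathcal E}\le5-16P_{\mathcal D}/3$. The margin (15) is $-\infty$ unless $z=2P_{\mathcal D}-1>0$. In that case it is at most
$$\frac{11}{6}-\frac{8z}{3}-\frac1{2z}\le\frac{11}6-\frac4{\sqrt3}<0 .$$

*No feedback.* The words $100$ and $1000$ each harvest $5$ per period. Their energy demands per period are $555/124\approx4.48$ and $375/68\approx5.51$. By concavity of $s$, we have $1/4\le\theta_0\le1/3$, and Corollary 1 gives $\kappa_{\rm nf}=4(1-\theta_0)$.

*Feedback.* Sending one power slot after each delivery, and then data until success, gives $J\ge5-23/7>0$.

| Scheduling | Perpetual operation with $m=\infty$ | Lifetime exponent |
|---|---|---|
| Any fixed random access | Impossible | At most $1$ |
| Optimal without feedback | Possible | Between $8/3$ and $3$ |
| Optimal with feedback | Possible | $4$ |

## VI. Conclusion

When the actuator of an unstable plant pays for its control effort, age acquires a physical price: a slot at age $k$ costs energy $f(k)$. The balance between this cost and the harvest decides whether perpetual operation is possible. When that balance is positive, the best age tail compatible with it sets the lifetime exponent.

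We have not treated zero margins, perfectly reliable links, or packet schedulers that see undelivered states. In the last case the energy arrivals can themselves carry information about the plant, so the limits may differ.
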